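# A free-diffusion limit for a normalised neural network with slow stochastic STDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field limits of plastic spiking networks make the neurons independent, and so lose the spike correlations that spike-timing-dependent plasticity (STDP) is meant to detect. We identify the limit on the longer time scale at which these correlations act. We study the stochastic Wilson–Cowan network of Helson, Tanré and Veltz, with exponential plasticity windows and unbounded integer weights started at zero. We add two assumptions: plasticity is slow (update probabilities at most $N^{-6}$), and the total incoming and outgoing weights are subtractively normalised. After order $N$ updates per synapse, the weights have size $\sqrt N$. We prove that the weight matrix then converges in non-commutative distribution to a free diffusion of McKean–Vlasov type, on a time interval over which the coupling stays small in operator norm. The drift is computed from one typical neuron and governs the cyclic connectivity motifs of all orders, without truncation or linearisation. At small gain, we give an explicit criterion under which the limit holds for all times and spike correlations stop the spreading of the weights, with neither hard nor soft bounds. The criterion requires potentiation to lower the firing rate, as at inhibitory synapses.

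---

In a recurrent network, STDP closes a loop: connectivity shapes spike correlations, and these correlations reshape connectivity. The usual analysis assumes slow plasticity and averages over the activity [3]. The averaged drift is known exactly for linear Poisson neurons [5]. For nonlinear neurons it is approximated by linear response, and the resulting hierarchy of connectivity motifs is truncated [4]. Rigorous treatments keep the number of neurons fixed [2,6].

Helson, Tanré and Veltz [1] stress two defects of this approach. The averaged equation contains the unknown stationary law of the network, and it still involves all $N$ neurons. They propose instead a McKean–Vlasov equation for bounded time intervals, and raise the question of preventing weight divergence without bounds. Limits on bounded intervals are now proved for several classes of adaptive networks [7–9], and a dynamical mean-field theory exists for plastic rate networks [10]. In these works the plastic part of a coupling has size $1/N$, so the correlation that it creates between two neurons is not seen by the synapse.

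The model of [1] indicates where to look for this effect. Its weights make random unit jumps and enter the current with a factor $1/N$. After $n$ updates, a weight has fluctuated by $\sqrt n$ and creates a covariance of order $\sqrt n/N$. This covariance biases the updates by a total of order $n^{3/2}/N$. Bias and noise become comparable when $n\sim N$. The couplings then have size $N^{-1/2}$, as in random neural networks and spin glasses [11,12], and paths of every length contribute to each covariance.

We prove a limit theorem on this scale, for slow plasticity, normalised weights and weak coupling. The limit is a closed equation for one operator, driven by a circular Brownian motion. It is a free diffusion in the sense of [17], with coefficients that depend on its own distribution. To our knowledge, no limit of this kind has been obtained for STDP.

The closest results concern fixed weights. Linear-response formulas for covariances go back to [13]. Their asymptotic exactness was recently derived, by cavity and diagrammatic expansions, for independent couplings [14] and for pairwise correlated couplings [15]. Our drift has the same resolvent structure. Plasticity correlates the couplings along cycles of every length, so we prove the version that we need.

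Section I presents the model and the objects that enter the limit. Section II states the results, and Section III evaluates the stability criterion. Proofs are in the Supplemental Material (SM).

## I. Presentation of the model

### A. Microscopic model

Neuron $i\in\{1,\dots,N\}$ has a potential $V^i\in\{0,1\}$ and an age $S^i$, the time since its last spike. For $i\ne j$, the synapse from $j$ to $i$ has weight $W^{ij}\in\mathbb Z$.

Let $\mathcal M$ be the space of real matrices with zero diagonal, zero row sums and zero column sums, and let $\mathsf P$ be the orthogonal projection onto $\mathcal M$. Off the diagonal, $(\mathsf PW)^{ij}=W^{ij}-x_i-y_j$ for suitable $x$ and $y$. This is a subtractive normalisation of incoming and outgoing weights, in the spirit of [18]. It bounds no weight. Given a gain $g\in(0,1]$, the vector of currents is
$$I=\frac gN\,(\mathsf PW)\,V .$$
The dynamics is as follows.

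- Ages increase at unit speed.
- Neuron $i$ spikes, $(0,S^i)\to(1,0)$, at rate $\alpha(I^i)$. It returns to rest, $(1,S^i)\to(0,S^i)$, at rate $\beta>0$.
- At a spike of $i$, and for each $j\neq i$, $W^{ij}$ increases by $1$ with probability $\varepsilon p^+(S^j)$ and $W^{ji}$ decreases by $1$ with probability $\varepsilon p^-(S^j)$. All these updates are independent.

**Assumption A1.** The function $\alpha$ is smooth and bounded, with bounded derivatives, $\inf\alpha>0$ and $\alpha'(0)\ne0$. The windows are $p^\pm(s)=q_\pm e^{-\nu_\pm s}$, with $q_\pm\in(0,1]$ and $\nu_\pm>0$. We have $0<\varepsilon=\varepsilon_N\le N^{-6}$ and $W_0=0$. The initial states of the neurons are arbitrary.

We study the coupling matrix on the slow time scale,
$$A^N_t=\frac gN\,\mathsf PW_{Nt/(g\varepsilon)} .$$

### B. Toward the macroscopic model

#### 1. Method overview

Let $\pi_A$ be the stationary law of the neurons when the coupling is frozen at $A$, and let $\rho_i=\alpha(I^i)(1-V^i)$ be the firing intensity. With $h=g/N$, the *averaged chain* on $\mathcal M$ starts at $0$ and jumps by $\pm h\,\mathsf PE_{ij}$ at rate $\lambda^\pm_{ij}(A)/h$. Here $E_{ij}$, $i\ne j$, is a matrix unit and
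$$\lambda^+_{ij}=\pi_A[\rho_i\,p^+(S^j)],\qquad \lambda^-_{ij}=\pi_A[\rho_j\,p^-(S^i)].\tag{1}$$
We first show that $A^N$ can be replaced by this chain, and that the chain keeps a small operator norm and nearly equal firing rates. We then compute (1) near orthogonally invariant random matrices. A Gronwall argument concludes.

#### 2. Definitions of the auxiliary variables

Let $c_*$ and $\delta$ be small positive constants depending only on $\alpha,\beta,p^\pm$. Let $\mathcal S$ be the set of triples $(\Sigma,K,\mu)$ such that $\Sigma:\mathbb R_+\to\mathbb R$ satisfies $\int e^{c_*u}|\Sigma(u)|du\le\delta$, $K$ is a continuous covariance function with $K(0)\le\delta$, and $\mu\in[0,1]$.

**Definition 1 (typical neuron).** Let $\eta$ be a centred stationary Gaussian process with covariance $K$. The typical neuron is the stationary process $(V,S)$ that follows the above dynamics with the current
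$$I_u=\eta_u+\int_0^\infty\Sigma(u')(V_{u-u'}-\mu)\,du' .$$
For observables $f,\ell$ among $v=V$, $I$, $\rho=\alpha(I)(1-V)$ and $p^\pm=p^\pm(S)$, set $Q^{f\ell}(u)=\mathrm{Cov}(f_u,\ell_0)$. The response $\chi^f$ is the measure on $\mathbb R_+$ such that adding $\theta$ to the current changes $\mathbb Ef_u$ by $(\chi^f*\theta)(u)$ to first order. We write $Q=Q^{vv}$ and $\chi=\chi^v$.

The limit lives in a $C^*$-algebra with a faithful tracial state $\mathrm{tr}$. For matrices, $\mathrm{tr}=N^{-1}\mathrm{Tr}$. The $*$-*moments* of a family of operators are the traces of all products of these operators and their adjoints. We call $a$ *admissible* if $\|a\|\le\delta$, $\mathrm{tr}\,a=0$ and its $*$-moments are real.

Below, products of kernels are convolutions in time, constants are multiples of the Dirac mass at $0$, and $k^\dagger(u)=k(-u)^*$.

**Definition 2 (drift and noise).** For admissible $a$, set
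$$R=\big(1-\chi(a-\Sigma)\big)^{-1},\qquad \Theta=(a-\Sigma)R,\qquad \Xi=Q\,\Theta\Theta^\dagger-K\,RR^\dagger .$$
By Lemma S7, exactly one triple in $\mathcal S$ satisfies
$$\mathrm{tr}\,\Theta=0,\qquad \mathrm{tr}\,\Xi=0,\qquad \mu=\mathbb EV.\tag{2}$$
For this triple, set
$$\mathcal C^\pm(a)=\Big[\chi^\rho Q^{vp^\pm}\Theta+Q^{\rho v}(\chi^{p^\pm})^\dagger\Theta^\dagger+\chi^\rho(\chi^{p^\pm})^\dagger\,\Xi\Big](0),\tag{3}$$
$$F(a)=\mathcal C^+(a)-\mathcal C^-(a)^*,\qquad \sigma(a)^2=\beta\mu\,\mathbb E[p^+(S)+p^-(S)].$$

The three terms of (3) account for paths from the pre- to the post-synaptic neuron, paths in the opposite direction, and shared input.

## II. Main results

Let $\mathsf c_t$ be a circular Brownian motion: its increments are freely independent circular elements, and $\mathrm{tr}(\mathsf c_t\mathsf c_t^*)=t$.

**Main Result 1.** *Under Assumption A1, there is $c>0$ such that the following holds for every $g\in(0,1]$, with $T_g=c\,(1+\log(1/g))$. The equation*
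$$da_t=F(a_t)\,dt+\sqrt g\,\sigma(a_t)\,d\mathsf c_t,\qquad a_0=0,\tag{4}$$
*has a unique admissible solution on $[0,T_g]$. As $N\to\infty$:*

1. *Every joint $*$-moment of $(A^N_t)_{t\le T_g}$ converges in probability to that of $(a_t)_{t\le T_g}$.*
2. *The typical synapse $\big(\sqrt N\,(A_t^N)^{12}\big)_{t\le T_g}$ converges in finite-dimensional distributions to the centred Gaussian process with covariance $\mathrm{tr}(a_sa_t^*)$.*

The $*$-moments measure cyclic motifs. For example, $\mathrm{tr}\,A^2$ measures reciprocal connections, $\mathrm{tr}\,A^3$ directed loops, and $\mathrm{tr}(A^2A^T)$ feed-forward triangles. Equation (4) determines all of them, and with them the distribution of singular values.

The linear part of $F$ at $0$ is
$$\mathcal Ka=\kappa_s\frac{a+a^*}2+\kappa_a\frac{a-a^*}2,$$
with $\kappa_s,\kappa_a$ given in (5) below. Put $v_\bullet(t)=\frac12\sigma(0)^2\int_0^te^{2\kappa_\bullet u}du$ for $\bullet\in\{s,a\}$.

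**Main Result 2.** *Suppose that Assumption A1 holds.*

1. *For fixed $t$, as $g\to0$,*
$$g^{-1}\mathrm{tr}(a_ta_t^*)\to v_s(t)+v_a(t),\qquad g^{-1}\mathrm{tr}(a_t^2)\to v_s(t)-v_a(t).$$
2. *If $\kappa_s<0$ and $\kappa_a<0$, there are $g_0,C>0$ such that, for $g\le g_0$, Main Result 1 holds on every bounded interval. Moreover $\sup_t\|a_t\|\le C\sqrt g$, the $*$-moments of $a_t$ converge as $t\to\infty$, and the convergence in item 1 is uniform in $t$.*
3. *In the setting of item 2, if $1\le T_N\le e^N$ and $\varepsilon_NN^5T_N\log(NT_N)\to0$, then*
$$\mathbb P\Big(\sup_{t\le T_N}\|A^N_t\|\le C\sqrt g\Big)\to1 .$$

By item 1, the sign condition is also necessary for a bound $C\sqrt g$ that is uniform in $t$ and in small $g$. The confinement is due to correlations. If $\alpha$ is constant, the neurons are independent, the averaged chain is a martingale, and its variance grows linearly.

## III. Explicit evaluation of the stability criterion

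Put $\alpha_0=\alpha(0)$, $\Lambda=\alpha_0+\beta$, $m_0=\alpha_0/\Lambda$ and $\vartheta=\alpha'(0)m_0(1-m_0)^2$. For $\nu>0$, let
$$D=(\nu+\alpha_0)(\nu+\beta),\qquad D'=(\nu+\Lambda+\alpha_0)(\nu+\Lambda+\beta),$$
$$b(\nu)=\frac{\nu}{DD'}\Big[\beta D'-\alpha_0\beta(\nu+2\Lambda)+\alpha_0^2(\nu+\Lambda)+\tfrac12\alpha_0m_0D\Big],$$
$$d(\nu)=\frac{\nu\alpha_0}{DD'}\Big[(\nu+\Lambda+\beta)(\nu+\Lambda)-\tfrac12m_0D\Big].$$
Both are positive, and
$$\kappa_s=\vartheta\big[q_+(b-d)(\nu_+)-q_-(b-d)(\nu_-)\big],\qquad \kappa_a=\vartheta\big[q_+(b+d)(\nu_+)+q_-(b+d)(\nu_-)\big].\tag{5}$$

If $\alpha'(0)>0$, then $\kappa_a>|\kappa_s|$ and the antisymmetric part is unstable. The correlation $\mathrm{tr}(a_t^2)/\mathrm{tr}(a_ta_t^*)$ between reciprocal weights tends to $-1$ when $g\to0$ and then $t\to\infty$. This is the familiar competition between reciprocal synapses [24].

If $\alpha'(0)<0$, then $\kappa_a<0$ and stability is decided by $\kappa_s$. We have
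$$\frac{DD'}{\beta\nu}(b-d)=\frac\beta\Lambda\nu^2+(3\beta-\alpha_0)\nu+2\Lambda(\beta-\alpha_0)+\alpha_0\beta+\alpha_0^2m_0 .$$
So for $\alpha_0\le\beta$ and windows of equal width, the criterion is simply $q_+>q_-$. Equilibria of anti-Hebbian random walks were studied for a single output cell in [25].

The parameters of [1] are $\alpha_0=0.525$, $\beta=1$, $(q_+,\nu_+)=(0.8,2/3)$ and $(q_-,\nu_-)=(0.6,1/2)$. They give $\kappa_s\approx0.036\,\vartheta$ and $\kappa_a\approx0.584\,\vartheta$. With the increasing sigmoid of [1], both parts are unstable. With the reflected sigmoid both are stable, and the stationary reciprocal correlation tends to about $0.88$ as $g\to0$.

## IV. Discussion

Equation (4) contains neither $N$ nor the stationary law of a network. Its motif hierarchy is closed because the state is a non-commutative distribution, which records all cyclic motifs at once.

Three restrictions remain. The bound $\varepsilon\le N^{-6}$ comes from a total-variation coupling and is probably far from optimal. In particular, we do not treat the fast plasticity of [1]. The normalisation removes the part of the drift that depends on only one of the two neurons, which would otherwise dominate. Finally, the coupling must be small in operator norm. The absolute row sums of $A^N_t$ are still of order $\sqrt N$, so Dobrushin-type conditions do not apply. We do not describe what happens once an unstable network reaches strong coupling.

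The proofs use ideas from several sources. Lemma S1 is a Bakry–Émery computation [19], and spectral conditions of this kind are known for reversible Ising dynamics [20]. Proposition S5 uses Lindeberg's comparison of generators. Proposition S9 combines the cavity method [21] with the Gaussianity of random projections [22]. The condition $\mathrm{tr}\,\Theta=0$ is a dynamical form of the adaptive Onsager correction [23].

## V. Conclusion

Under slow, normalised stochastic STDP, the randomness of the updates produces couplings of size $N^{-1/2}$ on the same time scale at which spike correlations begin to act. While the coupling is weak, a free diffusion describes their joint effect exactly. At small gain, two explicit numbers decide whether the weights are confined.

---

# Supplemental Material

## S1. Proofs

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|X\|_2=\mathrm{tr}(XX^*)^{1/2}$. The off-diagonal part of $X$ is $X^\circ$, and $\Pi$ is the projection onto $\mathbf 1^\perp$. A tilde denotes centring and $\mathrm{sd}$ a standard deviation. Constants $c,C$ never depend on the network size. They do not depend on $\delta$ in the estimates that are used to choose $\delta$.

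For large $N$,
$$|X^\circ-\mathsf PX|\le C\|X\|,\qquad\text{hence}\qquad\|\mathsf PX\|\le C\|X\|.\tag{S1}$$
Indeed, $X^\circ-\mathsf PX=Y^\circ$ with $Y=x\mathbf 1^T+\mathbf 1y^T$. Such a matrix satisfies $|Y|\le2|Y^\circ|$, and $|Y^\circ|^2=\langle X^\circ,Y\rangle\le\sqrt2\|X^\circ\||Y|$.

Besides standard stochastic calculus, we use three known results.

- Independent real matrices with i.i.d. $\mathcal N(0,1/N)$ entries converge in joint $*$-moments, in probability, to free circular elements [16].
- For Haar measure on $SO(N)$, $\mathrm{Var}f\le CN^{-1}\mathbb E|\nabla f|^2$ [26].
- (Bennett's inequality.) A martingale started at $0$, with jumps at most $\mathsf j$ and predictable bracket at most $\mathsf v$, exceeds $x$ with probability at most $\exp[-\frac x{2\mathsf j}\log(1+\mathsf jx/\mathsf v)]$.

### A. Preliminaries on frozen networks

A *frozen network* $(A,z)$ has currents $I=A(v-z)$, where $A$ has zero diagonal, $\|A\|\le\delta$ and $z\in\mathbb R^N$. For $A\in\mathcal M$ and $z\in\mathbb R\mathbf 1$, this is the network of Section I with fixed weights. The state is $x=(v_i,s_i)_i$ and the generator is
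$$L=\sum_i\big[\partial_{s_i}+\alpha(I_i)\nabla_i+\beta\nabla_i'\big].$$
Here $\nabla_i$ is the increment under an *up event* at $i$, which sends $(0,s)$ to $(1,0)$ and fixes $(1,s)$. The increment $\nabla'_i$ corresponds to a *down event*, which sets $v_i=0$.

Let $P_t$ be the semigroup. By Doeblin's condition there is a unique invariant law $\pi$, and it depends smoothly on $(A,z)$. Put $m_i=\pi v_i$ and $\bar p^\pm_i=\pi p^\pm(s_i)$. Stationarity gives $\pi\rho_i=\beta m_i$.

Let $x^{j,y}$ be $x$ with its $j$th state replaced by $y$. For $f$ bounded and $C^1_b$ in the ages, set
$$(\mathcal Df)^2(x)=\sum_j\sup_y|f(x^{j,y})-f(x)|^2 .$$

**Lemma S1.** *For small $\delta$, $(\mathcal DP_tf)^2\le2e^{-ct}P_t(\mathcal Df)^2$.*

*Proof.* Give each neuron a second state $y_j$, which undergoes the same events as $x_j$ but does not enter the currents. Let $\tilde L$ be the generator of $(x,y)$. Put $f_t=P_tf$ and $d_j=f_t(x^{j,y_j})-f_t(x)$. Since $I_j$ does not depend on $x_j$,
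$$(\partial_t-\tilde L)d_j=\sum_{i\ne j}J_{ij}(\nabla_if_t+\nabla_id_j),\qquad J_{ij}=\alpha(I_i(x^{j,y_j}))-\alpha(I_i(x)).$$
By Taylor's formula, $J=D_1AD_2+E$, with bounded diagonal $D_1,D_2$ and $|E_{ij}|\le CA_{ij}^2$. The absolute row and column sums of $E$ are at most $C\delta^2$. Hence $\|J\|\le C\delta$.

Let $w_j=1$ if $x_j$ and $y_j$ are both at rest, and $w_j=2$ otherwise. An event of rate $r$ that takes $(d_j,w_j)$ to $(d',w')$ contributes
$$r\big(2d_jd'/w_j-d_j^2/w_j-d'^2/w'\big)$$
to $(\partial_t-\tilde L)(d_j^2/w_j)$. For an event at $i\ne j$, this equals $-r(d'-d_j)^2/w_j$. For an event at $j$, it is at most $r(w'/w_j-1)d_j^2/w_j$, and it equals $-rd_j^2/w_j$ if $d'=0$.

If $w_j=1$, an up event merges the two states. If $w_j=2$, a down event halves $w_j$. In each case the other event leaves $w_j$ unchanged. So events at $j$ contribute at most $-c_0d_j^2/w_j$, where $c_0=\min(\inf\alpha,\beta/2)$.

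The up events at $i\neq j$ absorb the term $2d_j\sum_iJ_{ij}\nabla_id_j/w_j$, at a cost $C\delta^2d_j^2$. Thus $\Phi=\sum_jd_j^2/w_j$ satisfies
$$(\partial_t-\tilde L)\Phi\le-c_0\Phi+C\delta(\mathcal Df_t)^2 .$$
Integrating and taking the supremum over $y$ gives
$$\tfrac12(\mathcal Df_t)^2\le e^{-c_0t}P_t(\mathcal Df)^2+C\delta\int_0^te^{-c_0(t-u)}P_{t-u}(\mathcal Df_u)^2du .$$
Iterating this inequality proves the lemma. ∎

Let $\Gamma f=Lf^2-2fLf\le C(\mathcal Df)^2$. From $P_tf^2-(P_tf)^2=\int_0^tP_u\Gamma P_{t-u}f\,du$ we get
$$P_tf^2-(P_tf)^2\le CP_t(\mathcal Df)^2,\qquad \mathrm{Var}_\pi f\le C\pi(\mathcal Df)^2.\tag{S2}$$
If $\mathcal Df\le1$, the martingale $P_{t-u}f(X_u)$ has bounded jumps and bracket. Hence $f-\pi f$ has bounded exponential moments. Also $|P_tf-\pi f|\le CNe^{-ct}$.

If $f$ depends only on $v$, then so does $P_tf$, and $(\mathcal Df)^2\le C\,\Gamma f$. In that case
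$$\|P_tf-\pi f\|_{L^2}\le e^{-ct}\|f\|_{L^2},\qquad(\mathcal DP_tf)^2\le Ct^{-1}P_tf^2.\tag{S3}$$

A *local observable* is a vector $f_i=f(x_i,I_i)$, with $f$ bounded and with two bounded derivatives in $I$. Put $\gamma_i=\alpha(I_i)-\alpha_0$.

**Lemma S2.** *For local observables $f,\ell$, vectors $u$ and matrices $B$,*
$$\mathcal D(u\cdot f)\le C|u|,\qquad\big\||B\tilde f|\big\|_{L^p}\le C_p|B|,\qquad\mathrm{sd}(\tilde f^TB\tilde\ell)\le C|B| .$$
*If $|m-z|\le1$ and $f_i=\gamma_i\phi(x_i)$, then $\mathrm{sd}(u\cdot f)\le C\delta|u|$ and $\mathrm{sd}(\tilde f^TB\tilde\ell)\le C\delta|B|$.*

*Proof.* As above, the matrix $J^f_{ij}=f_i(x^{j,y_j})-f_i(x)$ is a bounded diagonal matrix plus a matrix of norm $O(\delta)$. This gives the first bound. The second follows by applying the moment bound to each row of $B$. The increment of $\tilde f^TB\tilde\ell$ at site $j$ is
$$(J^{fT}B\tilde\ell)_j+(J^{\ell T}B^T\tilde f)_j+(J^{fT}BJ^\ell)_{jj},$$
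so (S2) gives the third. In the last case, $|J^f_{jj}|\le C|I_j|$ and $\|I_j\|_{L^4}\le C\delta$. The same computations then gain a factor $\delta$. ∎

By duality, every square-integrable $\psi$ satisfies
$$|\mathbb E[\psi\tilde\ell]|\le C\|\psi\|_{L^2}.\tag{S4}$$
By Lemma S1 and (S2), stationary covariance matrices at lag $t$ have operator norm at most $Ce^{-c|t|}$. For $\ell\in\{v,p^\pm\}$, the vector $L\ell$ is a centred local observable, so
$$\mathbb E\,|u\cdot\ell(t)-u\cdot\ell(0)|^2\le C|t||u|^2.\tag{S5}$$

We next differentiate along a line $(A+\lambda H,z+\lambda\dot z)$, where $H$ has zero diagonal. Put $\mathcal N=|H|+|H(m-z)|+|A\dot z|$.

**Lemma S3.** *The first derivatives of $m$, $\bar p^\pm$ and $\mathrm{Cov}(\rho,p^\pm)$ have norm $|\cdot|$ at most $C\mathcal N$. If $|H|,|\dot z|,|m-z|\le1$, their second and third derivatives have norm at most $C$.*

*Proof.* Let $G$ be a fixed functional of the stationary trajectory of $v$ on a window of length $n\ge1$. We first show, under the respective hypotheses, that
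$$|\partial_\lambda\mathbb EG|\le Cn\,\mathcal N\,\mathrm{sd}(G),\qquad|\partial_\lambda^k\mathbb EG|\le Cn^k\,\mathrm{sd}(G)\quad(k\le3).\tag{S6}$$

We have $\dot I=H(v-z)-A\dot z$, so $\||\dot I|\|_{L^p}\le C_p\mathcal N$, and $\ddot I=-2H\dot z$. The Girsanov density solves
$$dZ^\lambda=Z^\lambda_-\sum_i\big(\alpha(I_i^\lambda)/\alpha(I_i)-1\big)\,d\tilde N_i,$$
where the $\tilde N_i$ are the compensated spike counts. Differentiating at $\lambda=0$ and applying the Burkholder–Rosenthal inequality gives $\|\partial Z_n\|_{L^p}\le C_pn\mathcal N$ and $\|\partial^kZ_n\|_{L^p}\le C_pn^k$.

On functions of $v$, the derivative $P_1^{(k)}$ is therefore bounded from $L^{p'}(\pi)$ to $L^p(\pi)$ whenever $p<p'$. By (S3) and interpolation, $\mathsf S=\sum_{j\ge0}(P_j-\pi)$ is bounded on $L^p$ for $1<p<\infty$. Differentiating $\pi P_1=\pi$ gives
$$\pi^{(k)}=\sum_{j=1}^k\binom kj\pi^{(k-j)}P_1^{(j)}\mathsf S .$$
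By induction, $\pi^{(k)}$ is bounded on every $L^p$ with $p>1$, and its norm is $O(\mathcal N)$ for $k=1$. Now centre $G$ and differentiate $\pi^\lambda(\mathbb E_\cdot[Z_n^\lambda G])$ to obtain (S6).

To include ages, write $e^{-\nu s}=\sum_{n\ge1}\varphi_n(s)$, with $\varphi_n$ smooth, supported in $[0,n]$ and bounded by $Ce^{-cn}$. Then $\varphi_n(s_i)$ is a functional of a window of length $n$. The bounds of Lemma S2 are linear in each observable, so (S6) can be summed over $n$. We use this extension below without comment.

Apply it to $u\cdot v$, $u\cdot p^\pm$ and $\tilde\rho^TB\tilde p^\pm$, with $|u|=|B|=1$. Derivatives that fall on the explicit dependence of $\rho$ on $I$ give terms $(\partial^k\rho)^TB\tilde p^\pm$. These obey the required $L^2$ bounds by Hölder's inequality. ∎

On the segment from $(A,z)$ to $(A',z)$ we have $\mathcal N\le|A-A'|+2\delta|m-z|$. Gronwall's lemma gives, along the whole segment,
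$$\mathcal N\le C\big(|A-A'|+\delta\,|m(A',z)-z|\big).\tag{S7}$$

**Lemma S4.** *Let $p=e^{-\nu s}$ with $\nu\in\{\nu_+,\nu_-\}$. If $|m-z|\le\delta$ and $|H|+|\dot z|\le1$, then*
$$\big|\partial_\lambda\mathrm{Cov}^\circ(\rho,p)-\vartheta\,\big(b(\nu)H-d(\nu)H^T\big)\big|\le C\delta .$$

*Proof.* Let $L_0,\pi_0,\mathrm{Cov}_0$ refer to one neuron with zero current. The span of $1,v,vp,(1-v)p$ is stable under $L_0$ and $\nabla$. For $f,\ell$ in this span, put $f^t=e^{tL_0}f$.

We have $Lf_i=(L_0f)_i+\gamma_i(\nabla f)_i$. For $i\ne j$, stationarity gives $\mathrm{Cov}(Lf_i,\ell_j)+\mathrm{Cov}(f_i,L\ell_j)=0$. Applying this to $f^t,\ell^t$ and integrating,
$$\mathrm{Cov}^\circ(f,\ell)=\int_0^\infty\big[\mathrm{Cov}^\circ(\gamma\nabla f^t,\ell^t)+\mathrm{Cov}^\circ(f^t,\gamma\nabla\ell^t)\big]dt.\tag{S8}$$
In particular, $\|\mathrm{Cov}^\circ(f,\ell)\|\le C\delta$ by Lemma S2.

Deleting row and column $i$ changes $A$ by at most $2\delta$ in Frobenius norm and makes neuron $i$ independent of the others. By (S6) and (S7), for unit vectors $u,u'$ with $u_i=u'_i=0$,
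$$|\pi f_i-\pi_0f|\le C\delta,\qquad\big|\pi[\tilde f_i\,(u\cdot\tilde v)(u'\cdot\tilde\ell)]\big|\le C\delta.\tag{S9}$$

We claim that, in Frobenius norm,
$$\partial_\lambda\mathrm{Cov}^\circ(\gamma f,\ell)=\alpha'(0)\,\pi_0(f)\,\mathrm{Cov}_0(v,\ell)\,H+O(\delta).\tag{S10}$$
The derivative of the law contributes $O(\delta)$, by (S6) and the last part of Lemma S2. The remaining term has entries $\mathrm{Cov}(\alpha'(I_i)f_i\dot I_i,\ell_j)$. By (S4), applied row by row, we may replace its first argument by $\alpha'(0)(\pi_0f+\tilde f_i)(H\tilde v)_i$ at a total cost $O(\delta)$. The part containing $\tilde f_i$ is $O(\delta)$ by (S9). Finally, $\|\mathrm{Cov}(v,\ell)-\mathrm{Cov}_0(v,\ell)\mathrm{Id}\|\le C\delta$. This proves (S10).

Now $\rho=\alpha_0(1-v)+\gamma(1-v)$ and $v^t=m_0+e^{-\Lambda t}(v-m_0)$. Put $r=(\Lambda-L_0)^{-1}p$. By (S8) and (S10), the derivative in the statement equals
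$$\alpha'(0)(1-m_0)\Big[\mathrm{Cov}_0(v,p-\alpha_0r)\,H-\alpha_0m_0\,\pi_0(\nabla r)\,H^T\Big]+O(\delta).\tag{S11}$$
We have $L_0(vp)=-(\nu+\beta)vp+\alpha_0(1-v)$ and $L_0((1-v)p)=-(\nu+\alpha_0)(1-v)p+\beta vp$. Hence
$$\pi_0(vp)=\frac{\beta m_0}{\nu+\beta},\qquad\pi_0((1-v)p)=\frac{\beta^2m_0}D,$$
$$r=\frac{\nu+2\Lambda}{D'}\Big[vp+\frac{m_0}2(1-v)\Big]+\frac{(1-v)p}{\nu+\Lambda+\alpha_0}+\text{const}.$$
Substituting in (S11) gives $\vartheta(bH-dH^T)$. ∎

### B. Confinement and averaging of the weights

Let $A_t$ be the averaged chain. Its drift is
$$G=\mathsf P\big[\mathrm{Cov}(\rho,p^+)-\mathrm{Cov}(\rho,p^-)^T+\beta\,\Pi m\,(\Pi\bar p^+)^T-\beta\,\Pi\bar p^-(\Pi m)^T\big].\tag{S12}$$
To control the last two terms, the firing rates must be equal up to $O(N^{-1/2})$ per neuron. The *stable case* means that $\kappa_s,\kappa_a<0$ and $g$ is small.

**Proposition S5.** *There are deterministic functions $m_N(t),p_N^\pm(t)\in[c,1]$ such that*
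$$e(t)=\|A_t\|+|m(A_t)-m_N(t)\mathbf 1|+\sum_\pm|\bar p^\pm(A_t)-p_N^\pm(t)\mathbf 1|$$
*satisfies $\mathbb P(\sup_{t\le T_g}e(t)\le\delta)\to1$. In the stable case, $\mathbb P(\sup_{t\le e^N}e(t)\le C\sqrt g)\to1$, with $C$ independent of $g$.*

*Proof. Step 1: global coefficients.* For some $\delta_1=c\delta$ there are smooth permutation-equivariant maps $\psi:\mathbb R^N\to\mathbb R^N$ and $\mathcal R:\mathcal M\to\mathcal M$ with these properties:

- They are the identity on $\{|x|\le\delta_1\}$ and on $\{\|A\|\le\delta_1\}$ respectively.
- They satisfy $|\psi|\le\delta$ and $\|\mathcal R\|\le\delta$.
- Their $k$th derivatives, for the norm $|\cdot|$, are bounded by $C\delta^{1-k}$.

For $\psi$, use a radial cut-off. For $\mathcal R$, apply an odd cut-off $\varphi\in C_c^\infty$ to the singular values and then apply $\mathsf P$, using (S1). Fourier inversion for the Hermitian dilation of $A$ bounds the $k$th derivative by $C\int|\xi|^k|\hat\varphi(\xi)|d\xi$.

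By Lemma S3, the map $z\mapsto m(\mathcal RA,z)-\psi(\Pi m(\mathcal RA,z))$ has Lipschitz constant $C\delta<1$. Let $z(A)$ be its fixed point, and mark with a hat the quantities of the network $(\mathcal RA,z(A))$. Since $|\hat m-z|\le\delta$, Lemma S3 and implicit differentiation bound the first three derivatives of $z$, $\hat m$, $\hat p^\pm$ and $\widehat{\mathrm{Cov}}(\rho,p^\pm)$. The bounds on first derivatives do not depend on $\delta$.

Define $\hat G$ from (S12) as follows: use hatted quantities, apply $\psi$ to each projected vector, and add $\mathcal K(A-\mathcal RA)$. By Lemma S4,
$$|D\hat G(A)H-\mathcal KH|\le C\delta|H|.\tag{S13}$$
Let $\mathcal G$ be the set on which $\|A\|$, $|\Pi\hat m|$ and $|\Pi\hat p^\pm|$ are at most $\delta_1$. On $\mathcal G$ we have $z\in\mathbb R\mathbf 1$, so all hatted quantities are the true ones. From now on, constants may depend on $\delta$, but not on $g$.

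*Step 2: a comparison diffusion.* Put $\hat\lambda=\hat\lambda^++\hat\lambda^-$. Its entries lie in $[c,C]$, because all event rates are bounded above and below. Let
$$d\hat A=\hat G(\hat A)\,dt+\sum_{i\ne j}\sqrt{h\hat\lambda_{ij}(\hat A)}\;\mathsf PE_{ij}\,dB_{ij}.$$
We have $\hat\lambda^+=\beta\hat m\,\hat p^{+T}+\widehat{\mathrm{Cov}}(\rho,p^+)$, and similarly for $\hat\lambda^-$. So the first three derivatives of $\hat\lambda$ have bounded entries and Frobenius norm $O(\sqrt N)$. Those of the diffusion coefficient therefore have Hilbert–Schmidt norm $O(\sqrt g)$.

Let $f$ have its first three derivatives bounded by $C$, and put $u_t(A)=\mathbb E_Af(\hat A_t)$. Itô's formula for the first three variation processes gives
$$|D^ku_t|\le Cw(t),\quad k=1,2,3,\qquad w(t)=e^{Ct}.$$
In the stable case we can take $w(t)=e^{-ct}$. Indeed, (S13) gives $\langle H,D\hat G\,H\rangle\le-c|H|^2$. For small $g$, the moments of the first variation up to any fixed order then decay exponentially. The higher variations solve the same linear equation, forced by products of lower ones.

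*Step 3: concentration.* Let $\tau$ be the exit time of $A_t$ from $\mathcal G$. On $\mathcal G$, the generators of $A$ and $\hat A$ differ by third-order Taylor remainders. Their sum is at most $CN^2h^2\sup|D^3u|=Cg^2\sup|D^3u|$. Apply Dynkin's formula to $u_{t-s}(A_s)$. On $\{\tau\ge t\}$,
$$f(A_t)=u_t(0)+M+O\Big(g^2\int_0^tw\Big).$$
Here $M$ is the terminal value of a martingale with jumps at most $Ch\sup_{[0,t]}w$ and bracket at most $C(h+N^2h^3)\int_0^tw^2\le Ch\int_0^tw^2$.

Use the functions $f=x^TAy$, $x\cdot\hat m$ and $x\cdot\hat p^\pm$, with $x,y$ in a $1/4$-net of the unit sphere. There are at most $e^{CN}$ of them. The law of $\hat A_t$ started from $0$ is permutation invariant, and the only invariant element of $\mathcal M$ is $0$. Hence $\mathbb E\hat A_t=0$. The means of $\hat m$ and $\hat p^\pm$ are multiples $m_N(t)\mathbf 1$ and $p^\pm_N(t)\mathbf 1$ of $\mathbf 1$.

Let $\hat e$ be $e$ with hatted quantities. For $t\le T$ and $r\ge Cg^2Te^{CT}$, Bennett's inequality gives
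$$\mathbb P(\hat e(t)>r,\ \tau\ge t)\le\exp\Big[CN-\frac{rN}{Cge^{CT}}\log\Big(1+\frac r{CTe^{CT}}\Big)\Big].$$
Take $r=\delta_1/2$ and $T=T_g$. If the constant in $T_g$ is small, the right side is at most $e^{-3N}$ for every $g\in(0,1]$. In the stable case, the factors $e^{CT}$ and $Te^{CT}$ are replaced by constants. The same bound then holds for all $t$, with $r=C\sqrt g\le\delta_1/2$.

Apply this on a time grid of mesh $N^{-4}$, and redefine $m_N,p_N^\pm$ to be constant between grid times. A grid interval contains more than $N/\sqrt{\log N}$ jumps with probability $o(e^{-3N})$. Otherwise $A$ moves by $o(1)$ in Frobenius norm during that interval. A union bound shows that, with probability tending to one, $\hat e\le r+o(1)<\delta_1$ up to and including time $\tau$, within the horizon. So no exit occurs, and $\hat e=e$. ∎

**Lemma S6.** *For $T\ge1$, the laws on $[0,T]$ of $A^N$ and of the averaged chain, stopped when the norm exceeds $\delta$, are within total variation distance $C_g\,\varepsilon N^5T\log(NT)+C_g/N$.*

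*Proof.* We use microscopic time and the intensities of $W$ in its own filtration. The total jump intensity is at most $C\varepsilon N^2$. Simultaneous changes of several weights have intensity at most $C\varepsilon^2N^3$.

Suppose that $W$ has not changed during the last $L$ time units. Given the neuronal state at the start of this period, that event has probability $1-O(\varepsilon N^2L)$. Also $|P_Lf-\pi f|\le CNe^{-cL}$ for $f=\rho_ip^\pm(s_j)$. So each single-weight intensity equals
$$\varepsilon\big(\lambda^\pm_{ij}+O(\varepsilon N^2L+Ne^{-cL})\big).$$
Before time $NT/(g\varepsilon)$, the remaining times have expected total length at most $C_gN^3TL$.

Under a thinning coupling, the distance between two point processes is at most the expected integral of the total difference of their intensities. Here this is at most $C_gT(\varepsilon N^5L+N^4e^{-cL})$. Take $L=C\log(NT)$. ∎

### C. The typical neuron and the limit equation

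We choose $c_*$ smaller than $\beta/2$ and than a quarter of the rate in Lemma S1.

**Lemma S7.** *For admissible $a$, equations (2) have a unique solution in $\mathcal S$. The maps $F$ and $\sigma$ are Lipschitz for $\|\cdot\|$ and for $\|\cdot\|_2$, and $\mathrm{tr}\,\mathcal C^\pm(a)=0$. Each $\mathcal C^\pm(a)$ is a uniform limit of real polynomials in $a,a^*$ whose coefficients depend continuously on the $*$-moments of $a$. We have $F(0)=0$, and $F-\mathcal K$ has Lipschitz constant at most $Cr$ on $\{\|a\|\le r\}$.*

*Proof. Forgetting the past.* Fix $\eta$ and couple two copies of the neuron with different pasts, sharing events as far as possible. If their present states differ, let $\mathsf d=2$ when both are at rest and $\mathsf d=3$ otherwise. If the states have agreed for exactly a time $u$, let $\mathsf d=e^{-c_*u}$.

The two currents differ by at most $\delta\mathsf d$, so unshared events have rate at most $C\delta\mathsf d$. When the states differ, shared events lower $\mathsf d$ by at least $1$, at a rate bounded below. When they agree, $\mathsf d$ decays at rate $c_*$. Hence $\mathbb E\mathsf d_t\le e^{-ct}\mathsf d_0$. This constructs the stationary neuron. It also shows that the transition operators contract the $\mathsf d$-Lipschitz seminorm on functions of the past.

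After a forced up event, the probability $\Delta$ that the two potentials differ satisfies $\Delta'\le-\beta\Delta+C|\Sigma|*\Delta$. Therefore $\int e^{c_*u}|\chi|\le C$.

*Dependence on the triple.* For fixed $\eta$, differentiate the mean of a product of one or two bounded observables with respect to the current, using Duhamel's formula. Each derivative either falls on an existing factor depending on $I$, or inserts $\alpha'(I)\nabla$ at a new time. A variation of $\Sigma$ at lag $u$ also multiplies by $V-\mu$ at a time earlier by $u$.

These operations are bounded on bounded Lipschitz functions, and $\nabla$ annihilates constants. Each insertion therefore gains a factor $e^{-c\,\mathrm{gap}}$, where the gap is the time to the next operation. Following these links forward always ends at an observation time. So the integrals over insertion times are bounded, uniformly in $u$, in $\eta$ and in the observation times.

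Thus the first three derivatives in $\eta$ are measures of bounded mass with exponential tails. A further derivative in $\Sigma$ costs a factor $C\|\dot\Sigma\|_{L^1}$. Dependence on $K$ follows from the Gaussian interpolation formula
$$\partial_\lambda\mathbb E\Psi(\eta)=\tfrac12\iint\dot K(u-u')\,\mathbb E\,D^2\Psi(du,du').$$
Hence, for $f,\ell\in\{v,\rho,p^\pm\}$, the quantities $\mathbb Ef$, $Q^{f\ell}$ (in sup norm) and $\chi^f$ (in total variation) are Lipschitz for the complete metric
$$\|\Sigma-\Sigma'\|_{L^1}+\|K-K'\|_\infty+\delta|\mu-\mu'| .$$

*The fixed point.* Since $R=1+\chi\Theta$ and $\mathrm{tr}\,a=0$, equations (2) say that the triple is fixed by
$$(\Sigma,K,\mu)\mapsto\Big(\chi\,\mathrm{tr}[(a-\Sigma)^2R],\ \ Q\,\mathrm{tr}(\Theta\Theta^\dagger)\,[\mathrm{tr}(RR^\dagger)]^{-1},\ \ \mathbb EV\Big).$$
The inverses are Neumann series in the algebra of finite measures. The second component is a covariance, since it multiplies the spectral measure of $Q$ by a non-negative function. The first two components are $O(\delta^2)$, so the map preserves $\mathcal S$. Its Lipschitz constant is $O(\delta)$, so it has a unique fixed point.

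The series depend continuously on the $*$-moments and start at second order. On $\{\|a\|\le r\}$, therefore, $\Sigma$ and $K$ are $O(r^2)$, and the fixed point is $Cr$-Lipschitz in $a$.

It remains to identify the linear part of (3). At $a=0$,
$$\chi^\rho=\alpha'(0)(1-m_0)(\delta_0-\alpha_0e^{-\Lambda u}du),\qquad\chi^p(u)=\alpha'(0)\pi_0(\nabla e^{uL_0}p),$$
and $Q^{\rho v}(u)=-\alpha_0m_0(1-m_0)e^{-\Lambda|u|}$. With $\Theta$ replaced by $a$, the first two terms of (3) give the leading term of (S11) with $H=a$. So the linear part of $F$ is $\mathcal K$. ∎

Let $B_t$ be a matrix of independent standard Brownian motions, and put $B^0=B-(\mathrm{tr}B)\mathrm{Id}$.

**Lemma S8.** *Let $T=T_g$, or any finite $T$ in the stable case. Equation (4) has a unique admissible solution on $[0,T]$. With probability tending to one, the solution of*
$$Y_t=\int_0^tF(Y_s)ds+\sqrt h\int_0^t\sigma(a_s)\,dB^0_s$$
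*satisfies $\sup_{t\le T}\|Y_t\|<\delta/2$. Its joint $*$-moments converge in probability to those of $a$. Items 1 and 2 of Main Result 2 hold as far as they concern $a$.*

*Proof.* For a scalar function $\sigma_s$, the integral $\int\sigma_sd\mathsf c_s$ is circular, of norm $2(\int\sigma_s^2ds)^{1/2}$. Lemma S7 and Picard iteration give local existence and uniqueness. Gronwall's lemma gives $\|a_t\|\le C\sqrt{gt}\,e^{Ct}$. This is at most $\delta/4$ on $[0,T_g]$ if the constant in $T_g$ is small. Also
$$a_t=\int_0^te^{(t-s)\mathcal K}(F-\mathcal K)(a_s)\,ds+\sqrt g\int_0^t\sigma(a_s)\,e^{(t-s)\mathcal K}d\mathsf c_s.\tag{S14}$$
In the stable case $\|e^{t\mathcal K}\|\le2e^{-ct}$, so (S14) gives $\sup_t\|a_t\|\le C\sqrt g$.

By (S14), $a_t=\sqrt g\,\sigma(0)\int_0^te^{(t-s)\mathcal K}d\mathsf c_s+O(g)$ for fixed $t$, and uniformly in $t$ in the stable case. This gives item 1. In the stable case, (S14) also shows that two solutions of norm $O(\sqrt g)$ with the same noise approach each other exponentially fast. Starting them at remote negative times proves that the $*$-moments converge as $t\to\infty$.

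Gaussian tail bounds on a net of the sphere give the same bounds, up to constants and with probability tending to one, for the matrix noise terms. Hence $\|Y_t\|<\delta/2$. We stop $Y$ if it reaches this level.

Finally, Euler schemes for the drift approximate $Y$ and $a$ in $\|\cdot\|_2$, uniformly in $N$. For a fixed mesh, their $*$-moments converge by induction on the step, using [16] and Lemma S7. ∎

The process $Y$ is traceless, and its law is invariant under orthogonal conjugation.

### D. The case without plasticity

**Proposition S9.** *Let $Y=Y^N$ be real traceless random matrices with $\|Y\|\le\delta/2$, whose laws are invariant under orthogonal conjugation. Suppose that their $*$-moments converge in probability to those of $a$. Then there is $\epsilon_N\to0$ in probability such that, simultaneously for all $A\in\mathcal M$ with $\|A\|\le\delta$,*
$$\|\mathsf P\,\mathrm{Cov}_A(\rho,p^\pm)-\mathcal C^\pm(Y)\|_2+\frac{|m(A)-\mu\mathbf 1|+|\bar p^\pm(A)-\mathbb Ep^\pm(S)\mathbf 1|}{\sqrt N}\le C\|A-Y\|_2+\epsilon_N .$$
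*Here $\mu$ and $S$ refer to the typical neuron of $a$.*

*Proof.* By conditioning, we may assume that $Y=OyO^T$, with $y$ deterministic and $O$ Haar distributed on $SO(N)$. It suffices to prove the claim along a subsequence of any given subsequence. In this proof, $t$ denotes neuronal time.

*Step 1: a reduced network.* Let $k=\lceil N^{3/4}\rceil$ and $n=N-k+1$. Let $A'$ be the off-diagonal part of the upper left $n\times n$ corner of $Y$. Since $\mathbb EY_{ii}^2\le C/N$, we have $\|A'-Y\|_2\to0$ in probability, after padding $A'$ with zeros.

Consider the network $(A',\mu_N\mathbf 1)$. By the intermediate value theorem, we can choose $\mu_N\in[0,1]$ so that the average of $m_1$ over $O$ equals $\mu_N$. By Lemma S3, each $m_j$ has gradient at most $C\delta(1+|m-\mu_N\mathbf 1|)$ as a function of $O$. Summing the Poincaré inequality over $j$ gives
$$\mathbb E|m-\mu_N\mathbf 1|^2\le C\delta^2\big(1+\mathbb E|m-\mu_N\mathbf 1|^2\big).$$
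So the left side is bounded.

The $k-1$ isolated neurons added by padding contribute at most $\sqrt k$ to $|m-\mu_N\mathbf 1|$. By Lemma S3 and (S7), the means and covariances of $(A,\mu_N\mathbf 1)$ and of the padded network differ by at most $C|A-Y|+o(\sqrt N)$. It is thus enough to identify those of the reduced network.

Remove neuron $n$, and let $\mathbb E^0$ refer to the stationary *cavity network* of neurons $1,\dots,n-1$. By (S7), its mean $m^0$ also satisfies $\mathbb E|m^0-\mu_N\mathbf 1|^2\le C$.

Let $B$ and $B'$ be the lower left $k\times(n-1)$ and upper right $(n-1)\times k$ blocks of $Y$. An independent rotation of the last $k$ coordinates preserves the law of $Y$ and leaves the cavity network unchanged. We may therefore take the incoming and outgoing couplings of neuron $n$ to be $\omega^TB$ and $B'\omega$. Here $\omega$ is uniform on the unit sphere of $\mathbb R^k$ and independent of $O$.

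*Step 2: concentration of the cavity fields.* Let $\mathsf M_j$ be the martingale part of $V^j$, and put $\phi_j=(1-v_j)(\alpha'/\alpha)(I_j)$. For a compactly supported step function $\theta$, define vectors in $\mathbb R^k$ by
$$\xi(t)=B\tilde V_t,\qquad\zeta(\theta)=B'^T\Big(\int\theta(t)\,\phi_j(t-)\,d\mathsf M_j(t)\Big)_j .$$
Averaging over both $O$ and the dynamics, define $K_N,\Sigma_N,\mathsf q_N$ by
$$\tfrac1k\mathbb E\,\xi(t)\cdot\xi(0)=K_N(t),\qquad\tfrac1k\mathbb E\,\xi(t)\cdot\zeta(\theta)=(\Sigma_N*\theta)(t),\qquad\tfrac1k\mathbb E|\zeta(\theta)|^2=\mathsf q_N\!\int\theta^2 .$$
For a function $G$ of the state and $x\in\mathbb R^k$,
$$\mathbb E^0\big[G(X_t)\,x\cdot\zeta(\theta)\big]=\int_{-\infty}^t\theta(s)\,\mathbb E^0\Big[\sum_j(B'x)_j\,\alpha'(I_j)\nabla_jP_{t-s}G\Big]ds.\tag{S15}$$
Hence $\Sigma_N$ is causal, and Lemma S1 gives $|K_N(t)|+|\Sigma_N(t)|\le C\delta^2e^{-c|t|}$. By (S5), the $K_N$ are equicontinuous. Along a subsequence, $K_N\to K$ locally uniformly, $\Sigma_N\to\Sigma$ weakly, $\mathsf q_N\to\mathsf q$ and $\mu_N\to\mu$. The limit triple belongs to $\mathcal S$.

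Let $U=\sum_l\lambda_l\xi(t_l)+\zeta(\theta)$. We have $\|x\cdot U\|_{L^p}\le C_p|x|$. We claim that $|U|^2/k$ converges in probability to the limit $\varsigma$ of its means.

We need a variance bound at several times. For $t_1<\dots<t_d$, with $\mathcal D_l$ acting on the $l$th argument,
$$\mathrm{Var}\,G(V_{t_1},\dots,V_{t_d})\le C_d\prod_{l<d}\Big(1+\frac1{t_{l+1}-t_l}\Big)\sum_l\mathbb E^0(\mathcal D_lG)^2.\tag{S16}$$
To prove it, integrate out the last argument and use (S2) for the conditional variance. A flip of site $j$ at time $t_{d-1}$ then changes both an argument of $G$ and the starting point of the semigroup. Jensen's inequality and Lemma S1 bound the two separate effects. The mixed difference is bounded by the second estimate of (S3), applied for each $j$. Induction on $d$ gives (S16).

Now freeze $\phi$ at the preceding point of a time grid of mesh $\epsilon$. By Itô's isometry and (S5), this changes $U$ by $O(\sqrt{k\epsilon})$ in $L^2$. Since $d\mathsf M=dV-(\rho-\beta V)dt$, the result is a finite sum of vectors $U_1=B''\tilde f$ and of time integrals of such vectors. Here $B''\in\{B,B'^T\}$, and $f_j$ is a product of local observables at one or two times.

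By (S16), $\|U_1\|_{L^2}\le C\sqrt k\,(1+\mathrm{gap}^{-1/2})$, which is integrable in time. For two such vectors, the proof of Lemma S2 gives $\mathcal D_l(U_1\cdot U_2)\le C(|U_1|+|U_2|+\sqrt k)$. So at fixed times and fixed $O$, the variance of $U_1\cdot U_2/k$ is $O(1/k)$.

As in Lemma S3, its conditional mean has gradient at most $C(1+|m^0-\mu_N\mathbf 1|)$ in $O$. The variance of this mean is therefore $O(1/N)$. Dominated convergence in the times, followed by $\epsilon\to0$, proves the claim.

*Step 3: a Gaussian integration-by-parts formula.* Let $\ell\in\{v,p^\pm\}$, evaluated at time $0$. First replace $\omega$ by a Gaussian vector of covariance $\mathrm{Id}/k$, and put
$$\psi=e^{i\omega\cdot U}-e^{-|U|^2/2k}(1+i\omega\cdot U).$$
Take two independent copies of the dynamics, the second marked with a prime, and put $\varrho=U\cdot U'/k$. Then
$$\mathbb E_\omega[\psi\bar\psi']=e^{-(|U|^2+|U'|^2)/2k}(e^\varrho-1-\varrho)\in[0,\varrho^2].$$
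We have $\mathbb E^0\varrho^4\le Ck^{-2}$ and $\mathbb E^0(\tilde\ell\cdot\tilde\ell')^2\le CN$. Hence
$$\mathbb E_\omega|\mathbb E^0\psi|^2\le C/k,\qquad\mathbb E_\omega\big|\mathbb E^0[\psi\tilde\ell]\big|^2\le C\sqrt N/k\to0 .$$
By (S4) and Step 2, we may replace $|U|^2/k$ by $\varsigma$ and return to uniform $\omega$.

It follows that, in probability over $(O,\omega)$, every finite list $\mathbf G$ of variables $\omega\cdot\xi(t)$, $\omega\cdot\zeta(\theta)$ converges in law to a centred Gaussian list $\mathbf G^*$. Its covariances are given by $K,\Sigma,\mathsf q$. Moreover, if $\Psi$ and its gradient grow at most exponentially,
$$\Big|\mathbb E^0[\Psi(\mathbf G)\tilde\ell]-\sum_l\mathbb E[\partial_l\Psi(\mathbf G^*)]\,\mathbb E^0[G_l\tilde\ell]\Big|\to0.\tag{S17}$$
We have just proved this for trigonometric polynomials. It extends by their density in Gaussian $L^2$, using (S4) and the bounded exponential moments of $\mathbf G$. Here we also use that $\sum_l\mathbb E[\partial_l\Psi]G_l^*$ is the orthogonal projection of $\Psi(\mathbf G^*)$ onto linear functions.

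*Step 4: adding neuron $n$.* Define vectors $X^\ell(t)$ and $Z^\ell(t)$ by
$$X^\ell(t)=\mathbb E^0[\omega\cdot\xi(t)\,\tilde\ell],\qquad\int\theta Z^\ell=\mathbb E^0[\omega\cdot\zeta(\theta)\,\tilde\ell].$$
Their norms are at most $Ce^{-c|t|}$, and $Z^\ell(t)=0$ for $t>0$ by (S15). We claim that in the stationary reduced network, for $f\in\{v,I,\rho,p^\pm\}$,
$$\Big|\big(\mathrm{Cov}(f_n(t),\ell_j(0))\big)_{j<n}-(\chi^f*X^\ell)(t)-(Q^{fv}*Z^\ell)(t)\Big|\to0\tag{S18}$$
in probability. We also claim that the means and covariances of neuron $n$ converge to those of the typical neuron of $(\Sigma,K,\mu)$.

First keep neuron $n$ disconnected until time $-T$. Let $L',\pi'$ be the generator and invariant law of the disconnected system. We have $|(L-L')G|\le C\,\mathcal DG$ and $\partial_s\pi'P_sG=\pi'(L-L')P_sG$. By Lemma S1,
$$|\pi'P_TG-\pi G|\le Ce^{-cT}\sup_s\big(\pi'P_s(\mathcal DG)^2\big)^{1/2}.$$
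Apply this to centred functions $G_1,G_2$ with $\mathcal DG_i\le C$, and then to $G_1G_2$, bounding second moments by (S2). The late connection thus changes the covariance vector in (S18) by $O(e^{-cT})$, uniformly in $N$. The same holds for the statistics of neuron $n$.

On $[-T,T]$, the connected system has density $\mathcal L(x_n|I_n)\,\mathcal Z_\theta$ with respect to the disconnected one. The first factor is the likelihood ratio of the path $x_n$ given its current. It is bounded by $C_T^{1+\#\text{spikes}}$. The second is the likelihood ratio for adding the currents $\mathbf b\,\theta(t)$ to the cavity network, where $\mathbf b=B'\omega$ and $\theta=(V^n-\mu_N)1_{[-T,T]}$.

Fix the path $x_n$. Since $|m^0-\mu_N\mathbf 1|$ is tight, $I_n=\omega\cdot\xi+o(1)$. Also $|\mathbf b|\le\delta$, and $\max_j|\mathbf b_j|\to0$ by concentration on the sphere. So $\mathcal Z_\theta$ is bounded in every $L^p$, and Taylor's formula gives
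$$\log\mathcal Z_\theta=\omega\cdot\zeta(\theta)-\tfrac12\int\theta^2\sum_j\mathbf b_j^2\phi_j^2\rho_j\,dt+o(1).$$
The integral has variance $O(\sum_j\mathbf b_j^4)$ by Lemma S2. Its mean is the variance of $\omega\cdot\zeta(\theta)$, which tends to $\mathsf q\int\theta^2$.

By (S5), the time integral in $\mathcal L$ can be approximated by Riemann sums. Step 3 then applies to
$$\Psi=f\,\mathcal L\,\exp\Big(\omega\cdot\zeta(\theta)-\tfrac{\mathsf q}2\int\theta^2\Big).$$
In the Gaussian limit, the exponential shifts the current from $\eta$ to $\eta+\Sigma*\theta$. After integration over $x_n$, which dominated convergence permits, we obtain the typical neuron started at time $-T$.

In (S17), the derivatives in $\eta$ give the response of $f(t)$ to the perturbation $X^\ell$. The derivative in $\zeta$ gives $\int\mathbb E[f(t)\theta(s)]Z^\ell(s)ds$. Subtracting $\mathbb Ef(t)$ times the same formula for $f=1$ turns this expectation into a covariance. The estimates of Lemma S7 allow $T\to\infty$. This proves both claims. By the choice of $\mu_N$, we also get $\mathbb EV=\mu$.

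*Step 5: solving the cavity equations.* By exchangeability, (S18) holds for every neuron, with errors that are bounded and equal in law. Collect the cavity vectors as the rows of matrices $X^\ell,Z^\ell$ with zero diagonal. Let $\mathbf C^{f\ell}(t)$ be the matrix $\mathrm{Cov}(f_i(t),\ell_j(0))$.

All kernels decay exponentially, so we may take Fourier transforms. Write $\approx$ for equality, at a given frequency, up to an error that tends to $0$ in $\|\cdot\|_2$ in probability. Then
$$\mathbf C^{f\ell}\approx Q^{f\ell}+\chi^fX^\ell+Q^{fv}Z^\ell.\tag{S19}$$
We have $\mathbf C^{I\ell}=A'\mathbf C^{v\ell}$ and $\chi^I=1+\Sigma\chi$. Gaussian integration by parts gives $Q^{I\ell}=K\bar\chi^\ell+\Sigma Q^{v\ell}$. The cases $f=v$ and $f=I$ of (S19) thus give
$$\mathbf C^{v\ell}\approx Q^{v\ell}+\chi X^\ell+QZ^\ell,\qquad(A'-\Sigma)\mathbf C^{v\ell}\approx K\bar\chi^\ell+X^\ell+K\bar\chi Z^\ell.\tag{S20}$$

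The functions $\chi$ and $\Delta=Q-K|\chi|^2$ are analytic in the frequency. For small $\delta$ neither vanishes identically, because $\alpha'(0)\neq0$ and $\mathrm{Var}\,V\ge c$. We work outside their discrete zero sets, and define $R,\Theta,\Xi$ with $A'$ in place of $a$.

For $\ell=v$, eliminating $X^v$ gives $\mathbf C^{vv}\approx\Delta R(1+Z^v)$. This matrix is Hermitian. Hence $\mathsf N\approx\mathsf N^*$, where
$$\mathsf N=(1+Z^v)(R^*)^{-1}-1 .$$
In the time domain, $\mathsf N$ is supported in $t<0$ and its norm $\|\cdot\|_2$ is dominated by a fixed integrable function. The kernel of $\mathsf N^*$ is supported in $t>0$. Testing against smooth functions supported in $t<0$, and then approximating, gives $\mathsf N\approx0$. Thus
$$Z^v\approx\bar\chi\Theta^*,\qquad X^v\approx Q\Theta+\bar\chi\,\Xi ,$$
where the second formula comes from (S20).

Both left sides have zero trace, and $A'$ converges to $a$ in $*$-moments. Therefore the triple $(\Sigma,K,\mu)$ solves (2). By Lemma S7 it is the triple of $a$.

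Formula (S19) now determines $\mathbf C^{\ell v}$, hence its adjoint $\mathbf C^{v\ell}$. The system (S20) for $(X^\ell,Z^\ell)$ has determinant $-\Delta\ne0$. Substitution shows that its solution is
$$Z^\ell\approx\bar\chi^\ell\Theta^*,\qquad X^\ell\approx Q^{v\ell}\Theta+\bar\chi^\ell\,\Xi .$$
Consequently,
$$\mathbf C^{f\ell}\approx Q^{f\ell}+\chi^fQ^{v\ell}\Theta+Q^{fv}\bar\chi^\ell\Theta^*+\chi^f\bar\chi^\ell\,\Xi .$$
By (S5), both sides are equicontinuous in the time domain. So the identity also holds at lag $0$. With Lemma S7,
$$\|\mathrm{Cov}(\rho,p^\pm)-Q^{\rho p^\pm}(0)\,\mathrm{Id}-\mathcal C^\pm(Y)\|_2\to0 .$$

Finally, $\mathsf P\,\mathrm{Id}=0$. The matrix $\mathcal C^\pm(Y)$ is bounded, traceless and orthogonally invariant in law, so its diagonal tends to $0$ in $\|\cdot\|_2$. By (S1), $\|\mathsf P\mathcal C^\pm(Y)-\mathcal C^\pm(Y)\|_2\to0$. Together with Steps 1 and 4, this proves the proposition. ∎

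### E. The case with plasticity

*Proof of the Main Results.* Let $T=T_g$, or any finite $T$ in the stable case. By Proposition S5 and Lemma S6, we may replace $A^N$ by the averaged chain,
$$A_t=\int_0^tG(A_s)ds+M_t .$$

Construct the jumps by thinning independent Poisson measures. Let $\check M$ be the martingale built from the same measures with the deterministic rates $\lambda_N^\pm(t)/h$, where $\lambda^\pm_N=\beta m_Np_N^\pm$. While $e(t)\le\delta$, Lemma S2 gives $\sum_{i\ne j}|\lambda^\pm_{ij}-\lambda_N^\pm|\le CN^{3/2}$. By Doob's inequality, up to the first time that $e(t)>\delta$,
$$\mathbb E\sup\|M-\check M\|_2^2\le CN^{-1/2}.$$

Before projection by $\mathsf P$, the entries of $\sqrt N\check M$ are independent martingales with independent increments. Their jumps have size $g/\sqrt N$ and their bracket is $g\int\sigma_N^2$, where $\sigma_N^2=\lambda_N^++\lambda_N^-$. By the invariance principle, each can be coupled with $\sqrt g\int\sigma_NdB_{ij}$, independently of the others, so that the uniform distance tends to $0$ in $L^2$. Since $\mathcal M$ has codimension $O(N)$,
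$$\sup_{t\le T}\Big\|M_t-\sqrt h\int_0^t\sigma_N(s)\,dB^0_s\Big\|_2\to0\quad\text{in probability}.$$

Let $Y$ be the process of Lemma S8 driven by this $B$. Let $\Omega_N$ be an event of probability tending to one on which $e\le\delta$, $\|Y\|<\delta/2$, and the last supremum is uniformly $o(1)$. On $\Omega_N$, the two rank-one terms in (S12) are $O(N^{-1/2})$ in $\|\cdot\|_2$. Proposition S9 requires no independence between $A$ and $Y$. It gives, for each $s$ and on $\Omega_N$,
$$\|G(A_s)-F(Y_s)\|_2+|\sigma_N(s)-\sigma(a_s)|\le C\|A_s-Y_s\|_2+\epsilon_N(s),$$
where $\epsilon_N(s)$ is bounded and tends to $0$ in probability.

Put $\mathcal E(t)=\mathbb E\big[1_{\Omega_N}\sup_{s\le t}\|A_s-Y_s\|_2^2\big]$. The difference $\sigma_N(s)-\sigma(a_s)$ is deterministic, so its square is at most $C\mathcal E(s)+o(1)$. Doob's inequality for the Brownian terms and dominated convergence give
$$\mathcal E(t)\le C\int_0^t\mathcal E(s)ds+o(1).$$
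Hence $\sup_{t\le T}\|A_t-Y_t\|_2\to0$ in probability. Both processes are bounded in operator norm, so their $*$-moments have the same limits. With Lemma S8, this proves item 1 of Main Result 1.

For item 2, exchangeability of the averaged chain lets us replace $(1,2)$ by a uniformly chosen pair $(i,j)$. Then $\sqrt N(A_t-Y_t)_{ij}\to0$ in probability. By invariance, $(Y_t)_{ij}$ has the law of $o_1^TY_to_2$, jointly in $t$, for an independent uniform orthonormal pair $(o_1,o_2)$.

Given $o_2$, the vector $o_1$ is uniform on the unit sphere of $o_2^\perp$. The Gram matrix of the projections of the vectors $Y_to_2$ onto $o_2^\perp$ tends to $\mathrm{tr}(a_s^*a_t)$, because $\mathrm{tr}\,Y_t=0$. This gives the Gaussian limit.

Items 1 and 2 of Main Result 2 follow from the above and Lemma S8. Item 3 follows from the stable case of Proposition S5 and from Lemma S6 with $T=T_N$. ∎
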